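# A Short Convergence Proof for the Special Regularized HSS Iteration Method

Claude

*Autonomous unpublished manuscript*

Abstract—**Cui, Peng, Lu and Huang determined convergence regions and optimal parameters for the special regularized Hermitian and skew-Hermitian splitting (SRHSS) method, applied to Tikhonov regularization with identity penalty matrix and parameter $\mu>0$. Their main theorem concerns the matrix $Q=sI$ with $0<s<1+\mu^2$ and $s\neq1$. This paper gives a short, self-contained proof of the whole theorem. All eigenvalues of the iteration matrix are real and less than one, and a single harmonic mean decides which of the two extreme ones gives the spectral radius. The three cases of the theorem therefore need no separate analysis, and its convergence conditions are seen to be necessary as well as sufficient. The same formulas prove the companion theorem for $Q=sI+A^TA$, $0<s<1+\mu^2$, with one misprint corrected.**

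Index Terms—**Hermitian and skew-Hermitian splitting, Tikhonov regularization, spectral radius, optimal parameter, harmonic mean.**

## I. Introduction

Deblurring an image, or discretizing an integral equation of the first kind, leads to an ill-conditioned system with noisy data,

$$Af=g,\qquad A\in R^{m\times m},\quad f,g\in R^m, \tag{1}$$

where $m=n^2$ for an $n\times n$ image. Tikhonov regularization with a parameter $\mu>0$ replaces (1) by the minimization of $\|Af-g\|_2^2+\mu^2\|f\|_2^2$, that is, by

$$(A^TA+\mu^2I)f=A^Tg. \tag{2}$$

With $e=g-Af$ as a second unknown, (2) becomes

$$Kx=b,\qquad K=\begin{pmatrix}I&A\\-A^T&\mu^2I\end{pmatrix},\quad x=\begin{pmatrix}e\\f\end{pmatrix},\quad b=\begin{pmatrix}g\\0\end{pmatrix}. \tag{3}$$

Several solvers for (3) descend from the Hermitian and skew-Hermitian splitting (HSS) method of Bai et al. [2]. Lv et al. in [7] fixed one of its two shifts and obtained the special HSS (SHSS) method. Bai and Benzi in [1] added a regularization matrix to the splitting of a saddle-point system. Cui et al. combined these ideas in the SRHSS method [6], and they proposed a modified SHSS method in [5]. More recently, Beik et al. in [3] accelerated two-step methods for (3) by residual minimization.

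The main result of [6] is its Theorem 3.2, and the proof given there is the only one we know. It distinguishes three positions of a parameter $s$ relative to the squared singular values of $A$. In the first case an inequality is worked out on each of four subregions. In the third case the singular values are divided into two groups, an auxiliary threshold is introduced, and the partial maxima are recombined in further subcases. The companion result, Theorem 3.3 of [6], has another three-case proof.

In this paper both theorems are deduced from one scalar expression. An invariant subspace takes the place of the block inverse and block products of [6]. One factorization shows that convergence can fail only through an eigenvalue $\le-1$. For $Q=sI$, one harmonic mean identifies the dominant eigenvalue and the optimal parameter, wherever $s$ lies.

The ingredients have precedents. Balancing two extreme eigenvalues is the classical way to optimize Richardson's iteration [8, Ch. 4], and it is also used in [6]. The relation $e=g-Af$ behind our invariant subspace appears in the algorithms of [6]. The factorization is a scalar instance of the formula for the splitting induced by an alternating iteration, see Benzi and Szyld [4], and it occurs in [6] on one subregion. Our contribution is to arrange these ideas so that the separate case analyses are not needed. No result of these papers is assumed below.

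Section II recalls the methods, and Section III contains the proofs. Two exact examples are given in Section IV, and Section V concludes the paper.

## II. Brief descriptions of the HSS, SHSS and SRHSS methods

Let $H$ and $S$ be the symmetric and skew-symmetric parts of $K$, and let $\alpha>0$. The HSS method alternates between solves with $\alpha I+H$ and $\alpha I+S$. The SHSS method uses $I+S$ in the second solve. The SRHSS method takes a symmetric positive definite $Q\in R^{m\times m}$ and writes $K=H_1+S_1=H_2+S_2$, where

$$\begin{aligned}
H_1&=\begin{pmatrix}I&0\\0&\mu^2I+Q\end{pmatrix},& S_1&=\begin{pmatrix}0&A\\-A^T&-Q\end{pmatrix},\\
H_2&=\begin{pmatrix}I&0\\0&Q\end{pmatrix},& S_2&=\begin{pmatrix}0&A\\-A^T&\mu^2I-Q\end{pmatrix}.
\end{aligned} \tag{4}$$

Its iteration is

$$\begin{cases}(\alpha I+H_1)x^{(k+\frac12)}=(\alpha I-S_1)x^{(k)}+b,\\ (I+S_2)x^{(k+1)}=(I-H_2)x^{(k+\frac12)}+b.\end{cases} \tag{5}$$

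Let $L=L(\alpha;Q)$ be the matrix that sends $x^{(k)}$ to $x^{(k+1)}$ when $b=0$, and let $\rho$ be its spectral radius. The iteration converges from every starting vector exactly when $\rho<1$. As in [6], parameters are called optimal if they minimize $\rho$, and notation such as $\alpha^*\to0$ means that the infimum is approached in that limit. The singular values of $A$ are $\sigma_1\ge\cdots\ge\sigma_m\ge0$.

## III. Convergence analysis of the SRHSS method

We begin with the spectrum for a general $Q$. The theorems are numbered as their counterparts in [6].

**Theorem 3.1:** Let $\alpha>0$, and let $Q$ and $\Phi=(1+\mu^2)I+A^TA-Q$ be symmetric positive definite. Then (5) is well defined. Counted with algebraic multiplicity, the eigenvalues of $L$ are $m$ zeros together with the eigenvalues of

$$\Psi=(I-Q)\left[(\alpha+\mu^2)I+Q\right]^{-1}(\alpha I+Q-A^TA)\,\Phi^{-1}.$$

*Proof.* Take $b=0$ and write one iteration as $(e,f)\mapsto(e',f')\mapsto(e'',f'')$. The first half-step is uniquely solvable because $\alpha I+H_1$ is positive definite. So is the second, because its two rows are equivalent to

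$$e''=-Af'',\qquad \Phi f''=(I-Q)f'.$$

Thus $L$ maps $R^{2m}$ into the $m$-dimensional space $V=\{(-Af,f):f\in R^m\}$. For $(e,f)\in V$, the lower row of the first half-step reads

$$\left[(\alpha+\mu^2)I+Q\right]f'=(\alpha I+Q-A^TA)f.$$

Hence $L$ acts on $V$ by $f\mapsto\Phi^{-1}\Psi\Phi f$, and it acts on $R^{2m}/V$ as zero. ∎

From now on let $\alpha>0$ and $0<s<1+\mu^2$, and let $Q$ be either $sI$ with $s\ne1$, or $sI+A^TA$. Theorem 3.1 applies to both choices, and $\Psi$ is a rational function of $A^TA$. Replacing $A^TA$ by $\sigma_i^2$ gives its eigenvalues in the common form

$$\lambda_i=\frac{p\,(d-u_i)}{d\,(p+u_i)},\qquad u_i=\mu^2+\sigma_i^2,\quad i=1,\dots,m, \tag{6}$$

where

$$(p,d)=\begin{cases}(1-s,\ \alpha+\mu^2+s),&Q=sI,\\(\alpha+s,\ 1+\mu^2-s),&Q=sI+A^TA.\end{cases} \tag{7}$$

In both cases $p\neq0$, and the numbers $d$, $u_i$, $p+u_i$ and $p+d=1+\alpha+\mu^2$ are positive. We draw three consequences from (6).

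First, with $F(u)=p(u-2d)-du$, we have

$$1-\lambda_i=\frac{(p+d)u_i}{d(p+u_i)}>0,\qquad 1+\lambda_i=\frac{-F(u_i)}{d(p+u_i)}. \tag{8}$$

So $\lambda_i<1$ always holds, and $-\lambda_i<1$ holds exactly when $F(u_i)<0$.

Second, let $\varepsilon=\pm1$ be the sign of $p$. The numbers

$$\varepsilon\lambda_i=\frac{|p|}{d}\left(\frac{p+d}{p+u_i}-1\right) \tag{9}$$

are nondecreasing in $i$. Therefore

$$\rho=\max\{-\varepsilon\lambda_1,\ \varepsilon\lambda_m\}. \tag{10}$$

Third, fix $A$ and $\mu$ and let the parameters vary. Since $|\lambda_i|\le|p|(1+u_i/d)/(p+u_i)$,

$$\rho\to0\quad\text{as }p\to0,\text{ uniformly for }d\text{ bounded away from }0. \tag{11}$$

Conversely, if $\sigma_1>\sigma_m$, then $\rho\to0$ forces $p\to0$. Indeed, (8) gives

$$1-\frac{1-\lambda_m}{1-\lambda_1}=\frac{u_1-u_m}{u_1}\cdot\frac{p}{p+u_m}, \tag{12}$$

and the left side tends to zero with $\rho$.

To state the main theorem we use the functions of [6],

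$$\begin{aligned}
\hat\alpha(s)&=\frac{(1+\mu^2-2s)(\sigma_1^2+\sigma_m^2)+2\sigma_1^2\sigma_m^2-2s(1+\mu^2-s)}{2(1+\mu^2-s)+\sigma_1^2+\sigma_m^2},\\
f_1(\alpha,s)&=(1-s)(\sigma_1^2-2\alpha-2s-\mu^2)-(\alpha+\mu^2+s)(\mu^2+\sigma_1^2),\\
f_2(\alpha,s)&=(s-1)(2\alpha+2s+\mu^2-\sigma_m^2)-(\alpha+\mu^2+s)(\mu^2+\sigma_m^2),
\end{aligned}$$

and the following subsets of $\{(\alpha,s):\alpha>0,\ 0<s<1+\mu^2\}$:

$$\begin{aligned}
D_1&=\{\alpha\le\hat\alpha(s),\ s<1,\ f_1<0\},& D_2&=\{\alpha\le\hat\alpha(s),\ s>1\},\\
D_3&=\{\alpha\ge\hat\alpha(s),\ s>1,\ f_2<0\},& D_4&=\{\alpha\ge\hat\alpha(s),\ s<1\}.
\end{aligned}$$

**Theorem 3.2:** Let $\alpha>0$ and $Q=sI$, where $0<s<1+\mu^2$ and $s\ne1$. The eigenvalues of $L$ are $m$ zeros together with

$$\frac{(1-s)(\alpha+s-\sigma_i^2)}{(\alpha+\mu^2+s)(1+\mu^2-s+\sigma_i^2)},\qquad i=1,\dots,m,$$

and $\rho<1$ if and only if $(\alpha,s)\in D_1\cup D_2\cup D_3\cup D_4$.

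For fixed $s$ with $\hat\alpha(s)>0$, the unique optimal parameter is $\alpha^*=\hat\alpha(s)$. For fixed $s$ with $\hat\alpha(s)\le0$, $\rho$ increases strictly with $\alpha$, so $\alpha^*\to0$. In particular:

(i) If $s\le\sigma_m^2$, then $\alpha^*=\hat\alpha(s)$. This number is positive unless $\sigma_1^2=\sigma_m^2=s$, when it is zero and is to be read as a limit.

(ii) If $s\ge\sigma_1^2$, then $\alpha^*\to0$. For $s<1$ we have $\rho<1$ for all $\alpha>0$. For $s>1$ we have $\rho<1$ exactly when $f_2(\alpha,s)<0$.

(iii) If $\sigma_m^2\le s\le\sigma_1^2$, the conclusions of (i) hold when $\hat\alpha(s)>0$, and those of (ii) hold when $\hat\alpha(s)\le0$.

Finally, $s^*\to1$, in the sense that $\rho\to0$ as $s\to1$, uniformly in $\alpha$. If $\sigma_1>\sigma_m$, then $\rho$ can tend to zero only if $s\to1$.

*Proof.* The eigenvalues are given by (6) and (7). Put $c=1+\mu^2-s$, and let $\eta$ be the harmonic mean of $p+u_1=c+\sigma_1^2$ and $p+u_m=c+\sigma_m^2$. Then

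$$\eta-(c+s)=\frac{2(c+\sigma_1^2)(c+\sigma_m^2)}{2c+\sigma_1^2+\sigma_m^2}-(c+s)=\frac{(c-s)(\sigma_1^2+\sigma_m^2)+2\sigma_1^2\sigma_m^2-2sc}{2c+\sigma_1^2+\sigma_m^2}=\hat\alpha(s). \tag{13}$$

Since $p+d=\alpha+c+s$, formula (9) yields

$$\varepsilon\lambda_1+\varepsilon\lambda_m=\frac{2|p|}{d}\left(\frac{p+d}{\eta}-1\right)=\frac{2|p|}{d\,\eta}\bigl(\alpha-\hat\alpha(s)\bigr).$$

The sign of this sum decides the maximum in (10), so

$$\rho=\begin{cases}-\varepsilon\lambda_1=\dfrac{|p|}{p+u_1}\left(\dfrac{u_1}{d}-1\right),&\alpha\le\hat\alpha(s),\\[3mm] \phantom{-}\varepsilon\lambda_m=\dfrac{|p|}{p+u_m}\left(1-\dfrac{u_m}{d}\right),&\alpha\ge\hat\alpha(s).\end{cases} \tag{14}$$

In these two expressions only $d=\alpha+\mu^2+s$ depends on $\alpha$. The first therefore decreases strictly with $\alpha$, and the second increases strictly. This proves the two general assertions about $\alpha^*$.

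By (14), $\rho=\lambda_1$ on $D_2$ and $\rho=\lambda_m$ on $D_4$, so $\rho<1$ on these sets by (8). Otherwise $\rho=-\lambda_1$ (when $s<1$ and $\alpha\le\hat\alpha(s)$) or $\rho=-\lambda_m$ (when $s>1$ and $\alpha\ge\hat\alpha(s)$). As $F(u_1)=f_1$ and $F(u_m)=f_2$, (8) shows that $\rho<1$ then holds exactly on $D_1$ and $D_3$, respectively.

A harmonic mean lies between its two arguments, so (13) gives

$$\sigma_m^2-s\le\hat\alpha(s)\le\sigma_1^2-s,$$

with strict inequalities if $\sigma_1>\sigma_m$. Moreover, when $\hat\alpha(s)\le0$, every $\alpha>0$ satisfies $\alpha>\hat\alpha(s)$, so only $D_3$ and $D_4$ are relevant. Hence (i)–(iii) are instances of what has just been proved. The last assertions follow from (11) and (12), because $p=1-s$ and $d>\mu^2$. ∎

The second choice of $Q$ only requires the other line of (7).

**Theorem 3.3:** Let $\alpha>0$ and $Q=sI+A^TA$, where $0<s<1+\mu^2$. The eigenvalues of $L$ are $m$ zeros together with

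$$\frac{(\alpha+s)(1-s-\sigma_i^2)}{(1+\mu^2-s)(\alpha+\mu^2+s+\sigma_i^2)},\qquad i=1,\dots,m.$$

Put $s_0=(2+\mu^2-\sigma_1^2)/2$. If $s\le s_0$, then $\rho<1$ for all $\alpha>0$. If $s>s_0$, then $\rho<1$ if and only if

$$\alpha<h(s):=\frac{(1+\mu^2)(\mu^2+\sigma_1^2)-2s(\sigma_1^2+s-1)}{\sigma_1^2+2s-2-\mu^2}. \tag{15}$$

Moreover, $\rho$ is nondecreasing in $\alpha$ and tends to zero as $(\alpha,s)\to(0,0)$, so $\alpha^*\to0$ and $s^*\to0$. If $\sigma_1>\sigma_m$, then $\rho$ can tend to zero only if $(\alpha,s)\to(0,0)$.

*Proof.* The eigenvalues are again (6). Now $p=\alpha+s>0$, so (10) gives $\rho=\max\{-\lambda_1,\lambda_m\}$. By (8), $\rho<1$ is equivalent to

$$(\alpha+s)(u_1-2d)<du_1,\qquad\text{where }u_1-2d=2(s-s_0).$$

This always holds for $s\le s_0$. For $s>s_0$ it says $\alpha<du_1/(u_1-2d)-s$, which is (15). Next, $|\lambda_i|=|1-u_i/d|\cdot p/(p+u_i)$ is nondecreasing in $\alpha$, because $d$ does not depend on $\alpha$. The limit statements follow from (11) and (12). ∎

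**Remark 3.4:** Theorem 3.3 contains the three cases of [6, Theorem 3.3]. In case (i) there, $s\le1-\sigma_1^2<s_0$. Case (ii) lists our two alternatives under the restriction $s\ge1-\sigma_m^2$, with $h(s_0)$ read as $+\infty$. The criterion of case (iii) is the pair of inequalities (26) and (27) of [6], which are $\lambda_m<1$ and $-\lambda_1<1$.

One correction is needed. The denominator of $h$ is printed in [6] as $\sigma_1+s-2-\mu^2$. Inequality (23) of that paper leads to the denominator in (15), and Example 4.2 shows that the printed version is false.

**Remark 3.5:** The common form (6) has a simple meaning. In $\lambda_i=(1-u_i/d)\cdot p/(p+u_i)$, the first factor belongs to a Richardson step of length $1/d$ for (2). The second belongs to a step preconditioned by $A^TA+(\mu^2+p)I$. Both optimal limits amount to $p\to0$, where this inner matrix becomes the matrix of (2) itself. Optimality here thus concerns the outer convergence factor and does not account for the cost of the inner solve.

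## IV. Numerical examples

The following examples are computed exactly and are not used in the proofs.

**Example 4.1:** Let $A=\mathrm{diag}(2,1)$, $\mu=1/2$ and $Q=sI$ with $s=1/4$. Then $p+u_1=5$ and $p+u_2=2$, whose harmonic mean is $20/7$. By (13),

$$\alpha^*=\frac{20}{7}-\frac54=\frac{45}{28}.$$

At this value (6) gives $\lambda_1=-9/59$ and $\lambda_2=9/59$. Since $f_1(\alpha,1/4)=5/16-23\alpha/4$, the method converges exactly for $\alpha>5/92$.

**Example 4.2:** Let $A=2I$, $\mu=1/2$ and $Q=sI+A^TA$ with $s=1/2$. These data fall under case (ii) of [6, Theorem 3.3]. The printed formula gives $h(s)=29/4$, which would allow $\alpha=1$. For $\alpha=1$, however, (6) gives $\lambda_i=-28/23$, so $\rho>1$. Formula (15) gives the correct bound $\alpha<29/44$.

## V. Conclusion

For $Q=sI$ with $s\neq1$ and for $Q=sI+A^TA$, where $0<s<1+\mu^2$, the spectrum of the SRHSS iteration is governed by the single expression (6). Its values are less than one and are monotone in the singular value. For $Q=sI$, the threshold $\hat\alpha(s)$ is a shifted harmonic mean. These facts give the whole main theorem of [6], the necessity of its convergence conditions, and the corrected companion theorem, without dividing the singular values into groups.
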